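\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,mathtools,enumerate,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Sp}{\mathcal{S}_{\rm p}}
\newcommand{\Sd}{\mathcal{S}_{\rm d}}
\newcommand{\Cp}{\mathcal{C}_{\rm p}}
\newcommand{\Cd}{\mathcal{C}_{\rm d}}
\newcommand{\Hp}{\mathcal{H}_{\rm p}}
\newcommand{\Hd}{\mathcal{H}_{\rm d}}
\newcommand{\cp}{\mathsf{c}_{\rm p}}
\newcommand{\Ros}{\mathcal{R}_{\Sigma}}
\newcommand{\per}{\operatorname{per}}
\newcommand{\eig}{\operatorname{eig}}
\newcommand{\col}{\operatorname{col}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\jj}{\mathrm{j}}
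\newcommand{\define}{\coloneqq}
\newcommand{\remend}{\hfill$\square$}

\begin{document}

\title{Non-Resonance Conditions for Steady-State Cascade Operators over Compact Flows, with an Application to Nonlinear Cascades}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For a cascade of a linear time-invariant plant and signal generator, a rank test decides the one-sided invertibility of the steady-state cascade operators and ensures that they preserve controllability or observability. We extend this theorem of Simpson-Porco, Astolfi, and Scarciotti to systems whose coefficients are driven by an arbitrary flow on a compact metric space and are smooth along its orbits. We assume that the two Sylvester operators are invertible, and that the plant is either time-invariant or formally right-invertible (a uniform vector relative degree suffices). Surjectivity of the primal operator, injectivity with closed range of the dual operator, and solvability of the differential regulator equations for all data are then equivalent to one non-resonance condition. This condition compares single trajectories of the generator with single zero trajectories of the plant. The plant may be non-square and non-minimum-phase, and the generator may be unstable. Without the invertibility assumption on the plant, we also determine exactly when the values of the operators give controllable, stabilizable, observable, or detectable pairs. For nonlinear cascades with a continuously differentiable steady-state map, this yields a non-resonance condition under which differential detectability on a compact invariant set is preserved.
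\end{abstract}

\begin{IEEEkeywords}
Sylvester equations, regulator equations, non-resonance, time-varying systems, Lyapunov exponents, differential detectability
\end{IEEEkeywords}

\section{Introduction}

A cascade of two linear systems, with state matrices $A$ and $F$, is decoupled by solving one of the Sylvester equations
\[
\Pi F-A\Pi=BH,\qquad MA-FM=GC,
\]
according to the order of the interconnection. The design problem that remains is governed by the matrices
\[
\Cp(H)=C\Pi+DH,\qquad \Cd(G)=-MB+GD.
\]
Simpson-Porco, Astolfi, and Scarciotti \cite{SAS} named $\Cp$ and $\Cd$ the \emph{steady-state cascade (SSC) operators}. Their main result \cite[Theorem 1]{SAS} extends the classical solvability theorem for the regulator equations \cite{Francis}, \cite[Theorem 9.6]{TSH}. It shows that $\Cp$ is surjective, and $\Cd$ injective, exactly when the Rosenbrock matrix of the plant $\Sigma=(A,B,C,D)$ has full row rank at the eigenvalues of $F$. It also shows that $\Cd$ then preserves controllability and stabilizability. These facts underlie a range of controller and observer designs; see \cite{JangLee} for a recent use of $\Cp$ in moment assignment.

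This theorem concerns linear time-invariant (LTI) systems. Its extension to time-varying and nonlinear systems is posed as an open problem in \cite[Section V]{SAS}. In particular, \cite[Section IV-A]{SAS} asks for a non-resonance condition under which the nonlinear SSC operator preserves a nonlinear detectability property.

Beyond the LTI case, earlier work has concentrated on the regulator equations; see \cite{ZS,Aguilar} for periodic problems and \cite{IK,Shim} for time-varying ones. Zha and Zhang \cite[Theorem 3.1]{ZZ} construct bounded solutions for time-varying single-input single-output (SISO) plants which are minimum-phase and have a uniform relative degree, when the generator has a bounded transition matrix. The closest necessary and sufficient condition for aperiodic generators that we know of is due to Niu, Astolfi, and Scarciotti \cite{NAS1,NAS2}. It treats a SISO LTI plant of relative degree at most one with constant data on a half-line, and it allows non-smooth generators, which we do not consider. We know of no time-varying counterpart of the full list of equivalences in \cite{SAS}.

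Finding the right condition is part of the problem. Section~\ref{Sec:Example} exhibits two plants whose zero dynamics have the same frozen-time eigenvalues, Lyapunov exponents, and dichotomy spectrum, but only one of which has a surjective $\Cp$.

\smallskip

\emph{Contributions:} We let all coefficients depend on the state of a flow on a compact metric space $\Omega$. This covers periodic and quasi-periodic systems, bounded smooth time-varying systems, and linearizations of nonlinear systems along compact invariant sets. There are three contributions.

First, Theorem~\ref{Thm:Main} extends all five equivalent statements of \cite[Theorem 1]{SAS} to this setting. It assumes that the Sylvester operators are invertible and that the plant is constant or formally right-invertible. The central step shows that any obstruction to solving the matrix equations can be chosen to have rank one, although no eigenvectors are available.

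Second, Theorem~\ref{Thm:Ctrb} gives necessary and sufficient conditions for controllability and stabilizability of $(F,\Cd(G))$. It requires invertible Sylvester operators, but no invertibility of the plant. When $\Omega$ is a point, Theorems~\ref{Thm:Main} and~\ref{Thm:Ctrb} give every assertion of \cite[Theorem 1]{SAS}. The dual statements are in Theorem~\ref{Thm:Dual}.

Third, Theorem~\ref{Thm:NL} answers the detectability question of \cite{SAS} for differential detectability on a compact invariant set, provided the steady-state map is $C^1$. Both systems in the cascade may be nonlinear.

\subsubsection*{Notation}
We write $|\cdot|$ for the Euclidean or Frobenius norm, $*$ for the conjugate transpose, $\jj$ for the imaginary unit, and $\col$ for vertical concatenation. A function $g$ on $\RR$ is \emph{tempered} if $|g(t)|=O(e^{\epsilon|t|})$ as $|t|\to\infty$ for every $\epsilon>0$. The term \emph{$\tau$-periodic} is used for all $\tau\in[0,\infty]$: it means constant if $\tau=0$ and imposes nothing if $\tau=\infty$. A locally uniform limit of continuous $\tau_j$-periodic functions with $\tau_j\to\tau$ is then $\tau$-periodic. A continuous linear map $T$ between Fr\'echet spaces is an \emph{embedding} if it is injective with closed range. By the open mapping theorem, this means that $Ty_j\to0$ implies $y_j\to0$.

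\section{Steady-State Cascade Operators over a Flow}

\subsection{Definitions and Interpretation}

Let $(\omega,t)\mapsto\omega\cdot t$ be a continuous flow on a nonempty compact metric space $\Omega$. Let $\X$ consist of the functions $g:\Omega\to\CC$ which are smooth along orbits and for which
\[
\partial^kg(\omega)\define\tfrac{\dd^k}{\dd t^k}g(\omega\cdot t)\big|_{t=0}
\]
is continuous on $\Omega$ for every $k\ge0$. It is a Fr\'echet algebra with the norms $\|g\|_k=\max_{i\le k}\sup_\Omega|\partial^ig|$. A one-point flow gives $\X=\CC$, and a rotation of the circle gives the smooth periodic functions.

Fix a plant $\Sigma=(A,B,C,D)$ with $n$ states, $m$ inputs, $p$ outputs, and entries in $\X$, and a generator matrix $F\in\X^{\nu\times\nu}$. An equation holds \emph{along $\omega$} if it holds for all $t\in\RR$ with its coefficients evaluated at $\omega\cdot t$. The Sylvester operators on $\X^{n\times\nu}$ and $\X^{\nu\times n}$ are
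\[
\begin{aligned}
\Sp(\Pi)&\define\partial\Pi+\Pi F-A\Pi,\\
\Sd(M)&\define\partial M+MA-FM.
\end{aligned}
\]
The hypothesis $\eig(A)\cap\eig(F)=\emptyset$ of \cite{SAS} becomes
\begin{itemize}
\item[(S)] $\Sp$ and $\Sd$ are bijective.
\end{itemize}
The inverses are then continuous. By variation of constants, (S) holds for example if the transition matrices of $A$ and $F$ are such that $|\Phi_A(t,\omega)|\,|\Phi_F(t,\omega)^{-1}|$ decays exponentially as $t\to+\infty$, uniformly in $\omega$. Under (S), the SSC operators $\Cp:\X^{m\times\nu}\to\X^{p\times\nu}$ and $\Cd:\X^{\nu\times p}\to\X^{\nu\times m}$ are
\begin{equation}\label{Eq:SSC}
\begin{aligned}
\Cp(H)&\define C\Sp^{-1}(BH)+DH,\\
\Cd(G)&\define-\Sd^{-1}(GC)B+GD.
\end{aligned}
\end{equation}
They have the same meaning as in the LTI case. If $\dot\eta=F\eta$ drives $\Sigma$ through $u=H\eta$, then $y=\Cp(H)\eta$ on the invariant set $x=\Sp^{-1}(BH)\eta$. If $\Sigma$ drives $\dot\eta=F\eta+Gy$, then $\zeta=\eta-\Sd^{-1}(GC)x$ obeys $\dot\zeta=F\zeta+\Cd(G)u$.

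Eigenvectors and zero directions will be replaced by trajectories. \emph{Generator solutions} $\eta$ (columns) and \emph{adjoint solutions} $\varphi$ (rows) satisfy $\dot\eta=F\eta$ and $\dot\varphi=-\varphi F$. A \emph{left zero trajectory} is a smooth row vector $w=[w_1\ \,w_2]$ satisfying
\begin{equation}\label{Eq:LeftZero}
\dot w_1=-w_1A-w_2C,\qquad 0=w_1B+w_2D.
\end{equation}
A \emph{right zero trajectory} is a smooth column $\col(x,u)$ satisfying $\dot x=Ax+Bu$ and $0=Cx+Du$.

Let $\per(\omega)\in[0,\infty]$ be the least period of $\omega$, equal to $0$ at equilibria and to $\infty$ at aperiodic points. Let $\hat\Omega$ be the closure of $\{(\omega,\per(\omega))\mid\omega\in\Omega\}$ in $\Omega\times[0,\infty]$. This set is compact and invariant under the flow. For each $(\omega,\tau)\in\hat\Omega$, the orbit $t\mapsto\omega\cdot t$ is $\tau$-periodic.

\begin{definition}[\bf Non-Resonance]\label{Def:NR}
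The pair $(\Sigma,F)$ is \emph{row resonant} if there are $(\omega,\tau)\in\hat\Omega$ and, along $\omega$, a nonzero generator solution $\eta$ and a nonzero left zero trajectory $w$ such that the matrix $\eta w$ is bounded and $\tau$-periodic. Otherwise it is \emph{row non-resonant}. \emph{Column} non-resonance is defined in the same way, using the products $\col(x,u)\varphi$ of a right zero trajectory and an adjoint solution.
\end{definition}

Finally, we need a transfer function. Let $\X((s^{-1}))$ be the usual ring of formal pseudo-differential operators. Its elements are the series $\sum_{i\le r}g_is^i$ with $g_i\in\X$, multiplied according to
\[
s^ig=\sum\nolimits_{k\ge0}\tbinom{i}{k}(\partial^kg)s^{i-k},\qquad i\in\mathbb{Z}.
\]
The polynomials $\X[s]$ form a subring. A square matrix of the form $I+O(s^{-1})$ is invertible by the Neumann series, and hence so is $sI-A$. Set
\[
\hat\Sigma\define C(sI-A)^{-1}B+D,\qquad
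\Ros\define\begin{bmatrix}A-sI&B\\C&D\end{bmatrix}.
\]
We call $\Sigma$ \emph{formally right-invertible} (resp. \emph{left-invertible}) if $\hat\Sigma$ has a right (resp. left) inverse over $\X((s^{-1}))$. No convergence is required.

A plant with a uniform vector relative degree $(r_1,\dots,r_p)$ is formally right-invertible. Indeed, in that case $\operatorname{diag}(s^{r_i})\hat\Sigma=\Delta+O(s^{-1})$ with $\Delta(\omega)$ of full row rank for all $\omega$, and right multiplication by $\Delta^*(\Delta\Delta^*)^{-1}$ gives $I+O(s^{-1})$.

\subsection{Invertibility Properties of the SSC Operators}

\begin{theorem}[\bf SSC Operators and Row Non-Resonance]\label{Thm:Main}
Suppose that (S) holds and that $\Sigma$ is constant or formally right-invertible. With all matrices taken over $\X$, the following statements are equivalent:
\begin{enumerate}[(i)]
\item $(\Sigma,F)$ is row non-resonant;
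\item for every $(P,Q)$ there is a solution $(\Pi,\Psi)$ of
\begin{equation}\label{Eq:Francis}
\begin{aligned}
\partial\Pi+\Pi F&=A\Pi+B\Psi+P,\\
0&=C\Pi+D\Psi+Q;
\end{aligned}
\end{equation}
\item on the set of $(\bar P,\bar Q)$ for which
\begin{equation}\label{Eq:DualFrancis}
\begin{aligned}
\partial M+MA&=FM+GC+\bar P,\\
0&=-MB+GD+\bar Q
\end{aligned}
\end{equation}
is solvable, the solution $(M,G)$ is unique and depends continuously on $(\bar P,\bar Q)$;
\item $\Cp$ is surjective;
\item $\Cd$ is injective with closed range.
\end{enumerate}
The equivalence of (i)--(iii) does not require (S).
\end{theorem}

Suppose that $\Omega$ is a point, so that $\tau=0$. A nonzero product $\eta w$ is constant exactly when $\eta=e^{\lambda t}\eta(0)$ and $w=e^{-\lambda t}w(0)$, with $\lambda\in\eig(F)$ and $w(0)\Ros(\lambda)=0$. Thus (i) is the classical rank condition. Continuity in (iii) and closedness in (v) are automatic, and we recover the five statements of \cite[Theorem 1]{SAS}. On a single periodic orbit, (i) compares Floquet multipliers. On an aperiodic orbit, it asks that $|\eta(t)|\,|w(t)|$ be unbounded on $\RR$, with no requirement on the rate of growth or on its direction in time.

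\begin{remark}[\bf Role of the Hypotheses]
The hypothesis on $\Sigma$ cannot be deleted. On the circle, take $A=-1$, $B=C=F=0$, and $D=\sin t$. Then (S) and (i) hold, but $\Cp(H)=H\sin t$ is not surjective.

Closedness of the range cannot be deleted from (v) either. Take the linear flow with frequencies $(1,\sqrt2)$ on the two-torus, $F=0$, and the first-order plant $\hat\Sigma=(s-\jj\sqrt3)/(s+1)$. Then $\Cd$ multiplies Fourier coefficients by the nonzero numbers $\hat\Sigma(-\jj(k_1+k_2\sqrt2))$, so it is injective. However, (i) fails, because there is a left zero trajectory proportional to $e^{-\jj\sqrt3t}$. \remend
\end{remark}

The proof reduces the statements to a Hautus-type theorem, which is established in Appendix~\ref{App:Hautus}.

\begin{IEEEproof}
Let matrices over $\X[s]$ act on the left of matrices $\Xi$ with $\nu$ columns, and on the right of matrices $Y$ with $\nu$ rows, by
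\[
s\,\Xi\define\partial\Xi+\Xi F,\qquad Ys\define FY-\partial Y.
\]
Both rules respect the relation $sg=gs+\partial g$, so they define module actions by continuous operators. Equations \eqref{Eq:Francis} and \eqref{Eq:DualFrancis} read
\[
\Ros\col(\Pi,\Psi)=-\col(P,Q),\quad [-M\ \,G]\Ros=-[\bar P\ \,\bar Q].
\]
Thus (ii) says that the left action of $\Ros$ is surjective, and (iii) says that its right action is an embedding. For a row vector $w(t)$ along an orbit, put $ws\define-\dot w$. Then \eqref{Eq:LeftZero} reads $w\Ros=0$, and $(\eta w)s=\eta(ws)$ for each generator solution $\eta$.

(ii) $\Leftrightarrow$ (iv) and (iii) $\Leftrightarrow$ (v): By (S), we may eliminate $\Pi=\Sp^{-1}(B\Psi+P)$ and $M=\Sd^{-1}(GC+\bar P)$. The remaining equations are
\[
\Cp(\Psi)=-Q-C\Sp^{-1}(P),\quad \Cd(G)=\Sd^{-1}(\bar P)B-\bar Q.
\]
Both equivalences follow, the second by continuity of $\Sd^{-1}$.

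(i) $\Leftrightarrow$ (ii) $\Leftrightarrow$ (iii) for formally right-invertible $\Sigma$: Let $\hat\Sigma V=I$, and write
\[
\col\big((sI-A)^{-1}BV,\,V\big)=U+U_-,
\]
where $U$ is polynomial and $U_-=O(s^{-1})$. Then $\Ros U_-=\col(0,I)-\Ros U$ is polynomial. Its upper block is $O(1)$ and its lower block is $O(s^{-1})$. Hence it equals $\col(N,0)$ for some $N\in\X^{n\times p}$, and
\begin{equation}\label{Eq:U}
\Ros U=\col(-N,I).
\end{equation}
Put $Z=A+NC$, $E=B+ND$, and
\begin{equation}\label{Eq:R0}
\mathcal R_0\define[I\ \,N]\Ros=[Z-sI\ \ E].
\end{equation}
We show that $\Ros$ may be replaced by $\mathcal R_0$ in each of (i)--(iii).

If the left action of $\Ros$ is surjective, so is that of $\mathcal R_0$. Conversely, given $\Gamma$, solve $\mathcal R_0\Xi=[I\ \,N]\Gamma$. Then $\Gamma-\Ros\Xi=\col(-N,I)\Gamma'$ for some $\Gamma'$, and \eqref{Eq:U} gives $\Gamma=\Ros(\Xi+U\Gamma')$.

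If the right action of $\Ros$ is an embedding, so is that of $\mathcal R_0$, by \eqref{Eq:R0}. The converse follows from the identities
\begin{equation}\label{Eq:Y}
\begin{aligned}
Y_2-Y_1N&=(Y\Ros)U,\\
Y_1\mathcal R_0&=Y\Ros-(Y_2-Y_1N)[C\ \,D],
\end{aligned}
\end{equation}
which hold for every $Y=[Y_1\ \,Y_2]$.

The same identities apply to row vectors along an orbit. They show that the left zero trajectories are exactly the functions
\begin{equation}\label{Eq:ZeroReduced}
w=w_1[I\ \,N],\qquad \dot w_1=-w_1Z,\quad w_1E=0.
\end{equation}
Moreover, $\eta w$ is bounded and $\tau$-periodic if and only if $\eta w_1$ is. Hence (i), (ii), and (iii) are respectively statements (1), (3), and (4) of Theorem~\ref{Thm:Hautus}, which are equivalent.

The remaining case: Let $\Sigma$ be constant and not formally right-invertible. We show that (i)--(iii) all fail. The matrix $\hat\Sigma$ has no rational right inverse, so the rows of $\Ros$ are dependent over $\CC(s)$. Choose a row $r$ over $\CC[s]$ with coprime entries and $r\Ros=0$, and a column $\tilde r$ over $\CC[s]$ with $r\tilde r=1$.

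Let $e\in\CC^{1\times\nu}$ be nonzero. Then $\tilde re$ is not in the range of $\Ros$, since $r(\tilde re)=e$. Also, $e^{\sf T}r$ is nonzero and is annihilated by $\Ros$. So (ii) and (iii) fail.

Next, fix $\omega$. Choose a nonzero generator solution $\eta$ and a smooth scalar function $g\not\equiv0$ so that $\eta g$ has compact support if $\per(\omega)=\infty$, and is $\per(\omega)$-periodic otherwise. In the second case we use a Floquet solution with exponent $\lambda$ and $g=e^{-\lambda t}$. Then $w=gr$ is a left zero trajectory, and it is nonzero because $w\tilde r=g$. The product $\eta w=(\eta g)r$ is bounded and $\per(\omega)$-periodic, so (i) fails.
\end{IEEEproof}

\subsection{System-Theoretic Properties of the Operator Values}

We call $(F,G)$ \emph{controllable} if there is $L>0$ such that, along every $\omega$, only the zero adjoint solution satisfies $\varphi G=0$ on $[0,L]$. By compactness, this is uniform complete controllability. We call $(F,G)$ \emph{stabilizable} if $F+GK$ is uniformly exponentially stable for some $K$ over $\X$. Observability and detectability of $(F,H)$ are defined dually.

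We say that a function $g$ along $\omega$ \emph{has exponent $\lambda\in\CC$} if $e^{-\lambda t}g(t)$ is tempered and $\per(\omega)$-periodic. Let $\Lambda\subset\RR$ be the set of Lyapunov exponents of $F$ with respect to the ergodic invariant probability measures carried by the aperiodic points of $\Omega$. A pair $(\omega,\lambda)$ is a \emph{mode} of $F$ if
\begin{itemize}
\item along $\omega$ there are a nonzero generator solution with exponent $\lambda$ and a nonzero adjoint solution with exponent $-\lambda$, and
\item $\re\lambda\in\Lambda$ in case $\per(\omega)=\infty$.
\end{itemize}
Thus $\lambda$ is an eigenvalue at an equilibrium, a Floquet exponent of a periodic orbit, or a point of $\Lambda+\jj\RR$. Let $\mathcal V(\omega,\lambda)$ be the space of adjoint solutions with exponent $-\lambda$, and let $\mathcal W(\omega,\lambda)$ be the space of left zero trajectories with exponent $-\lambda$.

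\begin{theorem}[\bf SSC Operators and Controllability]\label{Thm:Ctrb}
Suppose that (S) holds, and let $G\in\X^{\nu\times p}$. Call a mode $(\omega,\lambda)$ \emph{blocked} if $\varphi G=w_2$ for some nonzero $\varphi\in\mathcal V(\omega,\lambda)$ and some, possibly zero, $w\in\mathcal W(\omega,\lambda)$. Then
\begin{enumerate}[(a)]
\item $(F,\Cd(G))$ is controllable if and only if no mode is blocked;
\item $(F,\Cd(G))$ is stabilizable if and only if no mode with $\re\lambda\ge0$ is blocked;
\item if $\mathcal W(\omega,\lambda)=\{0\}$ for all modes (resp. all modes with $\re\lambda\ge0$), then $(F,\Cd(G))$ is controllable (resp. stabilizable) if and only if $(F,G)$ is.
\end{enumerate}
Under the hypotheses of Theorem~\ref{Thm:Main}, row non-resonance implies that $\mathcal W(\omega,\lambda)=\{0\}$ for all modes.
\end{theorem}

When $\Omega$ is a point, (c) contains implications (a) and (b) of \cite[Theorem 1]{SAS}. Their converses are proved there when $G^{\sf T}\ker(\lambda I-F^{\sf T})=\CC^p$. Under that condition every nonzero $w\in\mathcal W(\omega,\lambda)$ blocks the mode, because $\lambda\notin\eig(A)$ forces $w_2\neq0$. So the converses are recovered as well.

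\begin{IEEEproof}
Let $M=\Sd^{-1}(GC)$, let $(\omega,\lambda)$ be a mode, and let $\varphi\in\mathcal V(\omega,\lambda)$. The row $\tilde w\define\varphi[-M\ \,G]$ has exponent $-\lambda$ and satisfies
\begin{equation}\label{Eq:wtilde}
\dot{\tilde w}_1=-\tilde w_1A-\tilde w_2C,\qquad \tilde w_1B+\tilde w_2D=\varphi\,\Cd(G).
\end{equation}
If $\varphi\,\Cd(G)\equiv0$, then $\tilde w\in\mathcal W(\omega,\lambda)$ and $\varphi G=\tilde w_2$.

Conversely, suppose that $\varphi G=w_2$ with $w\in\mathcal W(\omega,\lambda)$. Take a nonzero generator solution $\eta$ with exponent $\lambda$. Then $Y=\eta(w_1-\tilde w_1)$ is a tempered $\per(\omega)$-periodic solution of $\dot Y=FY-YA$. Since $\Sp$ is surjective, Theorem~\ref{Thm:Hautus} with $(Z,E)=(A,0)$ gives $Y=0$. Hence $w=\tilde w$, and $\varphi\,\Cd(G)\equiv0$ by \eqref{Eq:wtilde}.

Statements (a)--(c) now follow from the eigenvector test of Theorem~\ref{Thm:PBH} in Appendix~\ref{App:PBH}.

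For the last assertion, the final case in the proof of Theorem~\ref{Thm:Main} shows that $\Sigma$ is formally right-invertible. Let $w\in\mathcal W(\omega,\lambda)$, and take $\eta$ as above. By \eqref{Eq:ZeroReduced}, $\eta w_1$ is a tempered $\per(\omega)$-periodic solution of \eqref{Eq:Hom}. It vanishes by Theorem~\ref{Thm:Hautus}, and so $w=0$.
\end{IEEEproof}

\begin{remark}[\bf Non-Unique Sylvester Solutions]\label{Rem:NoS}
The sufficiency parts of (a)--(c) use only \eqref{Eq:wtilde} and Theorem~\ref{Thm:PBH}. They therefore hold without (S) for the pair $(F,-MB+GD)$, where $M\in\X^{\nu\times n}$ is any solution of $\Sd(M)=GC$. \remend
\end{remark}

The next result extends \cite[Theorem 2]{SAS}.

\begin{theorem}[\bf SSC Operators and Column Non-Resonance]\label{Thm:Dual}
Suppose that (S) holds. If $\Sigma$ is constant or formally left-invertible, the following statements are equivalent:
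\begin{enumerate}[(i)]
\item $(\Sigma,F)$ is column non-resonant;
\item solutions of \eqref{Eq:Francis}, where they exist, are unique and depend continuously on $(P,Q)$;
\item \eqref{Eq:DualFrancis} is solvable for every $(\bar P,\bar Q)$;
\item $\Cp$ is injective with closed range;
\item $\Cd$ is surjective.
\end{enumerate}
For arbitrary $\Sigma$, the pair $(F,\Cp(H))$ fails to be observable (resp. detectable) if and only if, for some mode $(\omega,\lambda)$ (resp. with $\re\lambda\ge0$), there are a nonzero generator solution $\eta$ and a right zero trajectory $\col(x,u)$, both with exponent $\lambda$, such that $H\eta=u$.
\end{theorem}

\begin{IEEEproof}
Reverse the flow, so that $\partial$ becomes $-\partial$, and replace $(A,B,C,D,F)$ by $(A^{\sf T},C^{\sf T},B^{\sf T},D^{\sf T},F^{\sf T})$. The operators of the new system, marked by primes, satisfy $\Sd'(-\Pi^{\sf T})=\Sp(\Pi)^{\sf T}$ and $\Cd'(H^{\sf T})=\Cp(H)^{\sf T}$, and likewise with ${\rm p}$ and ${\rm d}$ exchanged.

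Transposition, with $s$ fixed, reverses products of formal series, so it exchanges left and right formal invertibility. The map $g(t)\mapsto g(-t)^{\sf T}$ exchanges generator and adjoint solutions, and also right and left zero trajectories. The set $\hat\Omega$ and the modes are unchanged. Now apply Theorems~\ref{Thm:Main} and~\ref{Thm:Ctrb}.
\end{IEEEproof}

\section{Applications to Time-Varying and Nonlinear Cascades}

\subsection{Time-Invariant Plants}

For a constant plant and a time-varying generator, our conditions become rank tests again. Let $\sigma(F)$ be the set of $\lambda\in\CC$ for which $e^{-\lambda t}\eta(t)$ is bounded and $\tau$-periodic, for some $(\omega,\tau)\in\hat\Omega$ and some nonzero generator solution $\eta$ along $\omega$.

\begin{proposition}[\bf Rank Tests]\label{Prop:Rank}
Let $\Sigma$ be constant.
\begin{enumerate}[(a)]
\item $(\Sigma,F)$ is row non-resonant if and only if $\Ros(\lambda)$ has full row rank for all $\lambda\in\sigma(F)$.
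\item Let $(\omega,\lambda)$ be a mode. If $\Ros(\mu)$ has full row rank for all modes $(\omega,\mu)$ with $\re\mu=\re\lambda$, then $\mathcal W(\omega,\lambda)=\{0\}$.
\end{enumerate}
\end{proposition}

\begin{IEEEproof}
If $w_0\Ros(\lambda)=0$, then $e^{-\lambda t}w_0$ is a left zero trajectory. This proves necessity in (a).

A mode $(\omega,\lambda)$ exists, by Theorem~\ref{Thm:PBH} with $G=0$. Theorem~\ref{Thm:Hautus} with the scalars $Z=\lambda$ and $E=0$ then shows that $\lambda\in\sigma(F)$. So either rank hypothesis gives full row rank at some point. Hence $\hat\Sigma$ has a rational right inverse, and $N$, $Z$, $E$ in \eqref{Eq:ZeroReduced} may be taken constant.

A nonzero left zero trajectory has $w_1=w_1(0)e^{-Zt}$, with $w_1(0)Z^kE=0$ for all $k\ge0$. Choose a polynomial $\psi$ such that $y_0=w_1(0)\psi(Z)$ is a left eigenvector of $Z$, with eigenvalue $\mu$. Then
\[
w_1\psi(Z)=e^{-\mu t}y_0,\qquad y_0[I\ \,N]\Ros(\mu)=0.
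\]
If $\eta w$ is bounded and $\tau$-periodic, so is $e^{-\mu t}\eta$, and therefore $\mu\in\sigma(F)$. If $w$ has exponent $-\lambda$, so does $e^{-\mu t}$, and therefore $(\omega,\mu)$ is a mode with $\re\mu=\re\lambda$. Each conclusion contradicts the corresponding rank hypothesis.
\end{IEEEproof}

\subsection{Bounded Time-Varying Systems}

Let $C_b^\infty$ be the space of smooth functions on $\RR$ which are bounded together with each derivative. The \emph{hull} of a system with coefficients in $C_b^\infty$ consists of all locally uniform limits of its time translates.

\begin{corollary}[\bf Differential Regulator Equations]\label{Cor:LTV}
Let $\Sigma$ and $F$ have entries in $C_b^\infty$, with $\Sigma$ constant or formally right-invertible over $C_b^\infty$. Then \eqref{Eq:Francis}, with $\partial=\dd/\dd t$, has a solution over $C_b^\infty$ for all $(P,Q)$ over $C_b^\infty$ if and only if
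\[
\sup\nolimits_{t\in\RR}|\eta(t)|\,|w(t)|=\infty
\]
for every nonzero generator solution $\eta$ and nonzero left zero trajectory $w$ of every system in the hull of $(\Sigma,F)$.
\end{corollary}

\begin{IEEEproof}
For sufficiency, let $\Omega$ be the joint hull of $\Sigma$, $F$, $P$, $Q$, and the countably many coefficients of the formal right inverse, if there is one. It is compact and metrizable by the Arzel\`a--Ascoli theorem. Apply (i) $\Rightarrow$ (ii) of Theorem~\ref{Thm:Main}, and restrict the solution to the original orbit.

For necessity, note that the algebraic part of the proof of Theorem~\ref{Thm:Main} is valid over $C_b^\infty$. It shows that $\Sigma$ is formally right-invertible and that $\dot\Pi+\Pi F=Z\Pi+E\Psi+P$ is always solvable. By the open mapping theorem, there are solutions with $\|\Pi\|_0+\|\Psi\|_0\le c\|P\|_k$ for fixed $c$ and $k$.

Suppose that $\eta w$ is bounded for the limit of the translates by a sequence $t_j$. Pass to a subsequence along which the translates of $U$ and $N$ converge too. Then $Y=\eta w_1$ solves \eqref{Eq:Hom} for the limit system and has entries in $C_b^\infty$. Let $\Pi_j$ be a solution as above for $P=Y(\cdot-t_j)^*$. Integrate the derivative of $\tr\big(Y(t)\Pi_j(t+t_j)\big)$ over a compact interval and let $j\to\infty$. This gives inequality \eqref{Eq:Energy} below with $Y$ in place of $y$, which forces $Y=0$.
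\end{IEEEproof}

\subsection{Example: A Zero Crossing the Origin}\label{Sec:Example}

Let $\Omega=[-1,1]$ with $\dot\omega=1-\omega^2$, so that the orbit of $0$ is $\tanh t$. Take $\nu=1$, $F=0$, and
\[
\dot x=-2x+u,\qquad y=u-(2+z)x,
\]
where $z=\omega$ or $z=-\omega$. Assumption (S) holds and the relative degree is zero. The zero dynamics are $\dot x=zx$. For both signs, their frozen-time eigenvalues and their dichotomy spectrum fill $[-1,1]$, and their Lyapunov exponents are $\pm1$. Left zero trajectories satisfy $\dot w_1=-zw_1$ and $w_2=-w_1$.

For $z=\omega$, the solution $w_1=1/\cosh t$ is bounded, so $\Cp$ is not surjective. Nevertheless $\Cd$ preserves controllability. Indeed, the only modes are $(\pm1,0)$, and $\mathcal W(\pm1,0)=\{0\}$.

For $z=-\omega$, every nonzero $w_1$ is a multiple of $\cosh(t+t_0)$ or $e^{\pm t}$. Hence $\Cp$ is surjective, although the frozen-time zero passes through the eigenvalue of $F$. It is not injective, since it annihilates $(2-\omega)\sqrt{1-\omega^2}\in\X$. Thus, in contrast to \cite[Corollary 1]{SAS}, row and column non-resonance can differ even for a square plant.

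\subsection{Detectability of Nonlinear Cascades}

Consider the cascade
\begin{equation}\label{Eq:NL}
\dot\eta=f(\eta),\quad u=h(\eta),\qquad \dot x=a(x,u),\quad y=c(x,u),
\end{equation}
where $f,h,a,c$ are real and $C^\infty$. Let $\Omega\subset\RR^\nu$ be a compact invariant set of $f$. Suppose that a $C^1$ map $\pi$ solves the invariance equation
\begin{equation}\label{Eq:Inv}
\tfrac{\partial\pi}{\partial\eta}(\eta)f(\eta)=a(\pi(\eta),h(\eta))
\end{equation}
on a neighborhood of $\Omega$, and put $\cp(h)\define c(\pi,h)$. For a linear plant, this is the primal nonlinear SSC operator of \cite[Section IV-A]{SAS}.

Let $F$ and $H$ be the Jacobians of $f$ and $h$. Let $\Sigma=(A,B,C,D)$ consist of the Jacobians of $a$ and $c$ at $(\pi(\omega),h(\omega))$. We call $(f,h)$ \emph{differentially detectable on $\Omega$} if there are $\varrho>0$ and a smooth real symmetric $W\succ0$, defined near $\Omega$, such that
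\begin{equation}\label{Eq:DD}
\partial W+WF+F^{\sf T}W\prec\varrho H^{\sf T}H\quad\text{on }\Omega.
\end{equation}
This is the Riemannian detectability condition used in observer design \cite{SP,BAA}.

\begin{theorem}[\bf Preservation of Differential Detectability]\label{Thm:NL}
Let $\pi$ be a $C^1$ solution of \eqref{Eq:Inv} near $\Omega$, and let $(f,h)$ be differentially detectable on $\Omega$. Suppose that, for every mode $(\omega,\lambda)$ of $F$ with $\re\lambda\ge0$, the linearized plant has no nonzero right zero trajectory along $\omega$ with exponent $\lambda$. Then $(f,\cp(h))$ is differentially detectable on $\Omega$.

For an LTI plant, the hypothesis on zero trajectories holds if $\Ros(\lambda)$ has full column rank at every $\lambda$ with $\re\lambda\ge0$ which is an eigenvalue of $F$ at an equilibrium in $\Omega$, a Floquet exponent (on any branch) of a periodic orbit in $\Omega$, or a point of $\Lambda+\jj\RR$.
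\end{theorem}

The set $\Omega$ may be chaotic, and the plant need not be stable or minimum-phase. Neither a relative degree nor uniqueness of $\pi$ is assumed.

\begin{IEEEproof}
For $\eta_0$ near $\Omega$, the curve $t\mapsto(\eta_0\cdot t,\pi(\eta_0\cdot t))$ solves the smooth system \eqref{Eq:NL} while it is defined. Hence every smooth function of $(\omega,\pi(\omega))$ lies in $\X$. This includes the entries of $F$, $H$, and $\Sigma$.

Let $\Pi$ be the Jacobian of $\pi$. Differentiating the curve with respect to $\eta_0$ shows that $\col(I,\Pi(\omega\cdot t))\Phi_F(t,\omega)$ solves the variational equation of \eqref{Eq:NL}. Therefore $\partial\Pi+\Pi F=A\Pi+BH$, and by induction $\Pi\in\X^{n\times\nu}$. The Jacobian of $\cp(h)$ is $C\Pi+DH$.

By \eqref{Eq:DD} and the dual of Theorem~\ref{Thm:PBH}, the pair $(F,H)$ is detectable. By the duals of Theorem~\ref{Thm:Ctrb}(c) and Remark~\ref{Rem:NoS}, so is $(F,C\Pi+DH)$. The dual of Theorem~\ref{Thm:PBH} then gives $W\succ0$ over $\X$ satisfying \eqref{Eq:DD} with $C\Pi+DH$ in place of $H$. Taking real parts, we may assume that $W$ is real.

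It remains to make $W$ smooth near $\Omega$. With the averaging operation \eqref{Eq:Mollify}, we have $\|W_\delta-W\|_1\to0$ as $\delta\to0$. For fixed $\delta$, the map $g\mapsto g_\delta$ is continuous from $\|\cdot\|_0$ to $\|\cdot\|_1$. Take $\delta$ small, and then a real symmetric polynomial matrix $g$ uniformly close to $W$ on $\Omega$. The matrix $g_\delta$ is smooth near $\Omega$ and satisfies the same strict inequalities as $W$.

The last assertion is the dual of Proposition~\ref{Prop:Rank}(b).
\end{IEEEproof}

\section{Conclusions}

We have extended the theorems of \cite{SAS} on invertibility, controllability, and observability to systems driven by an arbitrary compact flow. With invertible Sylvester operators, the invertibility statements hold for constant or formally one-sided invertible plants, and the controllability and observability criteria hold for all plants. The detectability result carries over to nonlinear cascades with a $C^1$ steady-state map.

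Part of the nonlinear program proposed in \cite{SAS} remains open. We have not studied the range of $h\mapsto\cp(h)$ for a nonlinear plant. The solutions given by Theorem~\ref{Thm:Main} are smooth along the flow, but only continuous across it. Time-varying plants which are not formally invertible require a different form of Theorem~\ref{Thm:Main}.

\appendices

\section{Solvability of Hautus Equations over a Flow}\label{App:Hautus}

For $Z\in\X^{n\times n}$, $E\in\X^{n\times m}$, and $F\in\X^{\nu\times\nu}$, define
\[
\begin{aligned}
\Hp(\Pi,\Psi)&\define\partial\Pi+\Pi F-Z\Pi-E\Psi,\\
\Hd(Y)&\define(\partial Y+YZ-FY,\ YE)
\end{aligned}
\]
on matrices over $\X$. Along orbits, consider the equations
\begin{equation}\label{Eq:Hom}
\dot Y=FY-YZ,\qquad YE=0.
\end{equation}
Solutions have the form $\Phi_FY(0)\Phi_Z^{-1}$, so their rank is constant. Those of rank one are the nonzero products $\eta y$ with $\dot\eta=F\eta$, $\dot y=-yZ$, and $yE=0$.

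\begin{theorem}[\bf Hautus Equations over a Flow]\label{Thm:Hautus}
The following statements are equivalent:
\begin{enumerate}[(1)]
\item for no $(\omega,\tau)\in\hat\Omega$ does \eqref{Eq:Hom} have a bounded $\tau$-periodic solution of rank one along $\omega$;
\item for no $(\omega,\tau)\in\hat\Omega$ does \eqref{Eq:Hom} have a nonzero tempered $\tau$-periodic solution along $\omega$;
\item $\Hp$ is surjective;
\item $\Hd$ is an embedding.
\end{enumerate}
\end{theorem}

We begin with a vector version. Fix a smooth $\beta\ge0$ with support in $[-1,1]$ and integral one. For $g\in C(\Omega)$ and $\delta>0$, set
\begin{equation}\label{Eq:Mollify}
g_\delta(\omega)\define\int\beta(r)\,g(\omega\cdot\delta r)\,\dd r.
\end{equation}
Then $g_\delta\in\X$ and $\|\partial^ig_\delta\|_0\le\delta^{-i}\|\beta^{(i)}\|_{L^1}\|g\|_0$.

\begin{lemma}[\bf Vector Equations]\label{Lem:Vector}
For $Z$ and $E$ as above, the following statements are equivalent:
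\begin{enumerate}[(a)]
\item for every $b\in\X^n$, the equation $\partial x=Zx+Ev+b$ has a solution $(x,v)\in\X^n\times\X^m$;
\item $Ty\define(\partial y+yZ,\,yE)$ is an embedding on $\X^{1\times n}$;
\item for no $(\omega,\tau)\in\hat\Omega$ do the equations $\dot y=-yZ$, $yE=0$ have a nonzero bounded $\tau$-periodic solution along $\omega$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
(a) $\Rightarrow$ (b): Let $Ty_j\to0$. By induction, $\|y\|_k\le c_k(\|y\|_0+\|Ty\|_k)$ for all $y$. It therefore suffices to show that $\|y_j\|_0\to0$. If this fails, pass to a subsequence and rescale so that $\|y_j\|_0=|y_j(\omega_j)|=1$ for some $\omega_j$, while still $Ty_j\to0$. The $y_j$ are then bounded in each norm $\|\cdot\|_k$.

By the open mapping theorem, the equation in (a) with $b=y_j^*$ has solutions satisfying $\|x_j\|_0+\|v_j\|_0\le c$, with $c$ independent of $j$. We have
\[
\partial(y_jx_j)=|y_j|^2+(\partial y_j+y_jZ)x_j+y_jEv_j.
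\]
A subsequence of $y_j(\omega_j\cdot t)$ converges locally uniformly to a continuous function $y$ with $|y(t)|\le|y(0)|=1$. Integrating along $\omega_j$ and passing to the limit gives
\begin{equation}\label{Eq:Energy}
\int_{t_1}^{t_2}|y|^2\,\dd t\le c\,\big(|y(t_1)|+|y(t_2)|\big),\qquad t_1<t_2.
\end{equation}
Since $y$ is bounded, $y\in L^2(\RR)$. The right side therefore tends to zero along suitable sequences $t_1\to-\infty$ and $t_2\to+\infty$. Thus $y=0$, a contradiction.

(b) $\Rightarrow$ (c): By (b), there are $c$ and $k$ such that $\|g\|_0\le c\|Tg\|_k$ for all $g$. Suppose that $y$ violates (c) at $(\omega,\tau)$, with $|y(0)|=1$. Each derivative of $y$ is bounded. Choose $\omega_j\to\omega$ with $\tau_j=\per(\omega_j)\to\tau$. Put $\kappa_j=\tau/\tau_j$ if $0<\tau<\infty$, and $\kappa_j=1$ otherwise.

Fix $L\ge1$. For large $j$, the rule $\omega_j\cdot t\mapsto y(\kappa_jt)$ defines a continuous function on the compact set $\omega_j\cdot[-3L,3L]$. Indeed, $y$ is constant if $\tau=0$, the periods match if $0<\tau<\infty$, and the parameterization is injective if $\tau=\infty$. Extend this function to $\Omega$ by Tietze's theorem, and apply \eqref{Eq:Mollify} to obtain $\tilde y\in\X^{1\times n}$.

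As $j\to\infty$ and $\delta\to0$, the function $\tilde y(\omega_j\cdot t)$ tends to $y$ in $C^{k+1}[-2L,2L]$. Likewise, the coefficients along $\omega_j$ tend to those along $\omega$. We can therefore fix $j$, $\delta$, and an open set $\mathcal O\supset\omega_j\cdot[-2L,2L]$ such that $|\tilde y(\omega_j)|\ge1/2$ and
\[
|\partial^iT\tilde y|<1/L,\quad|\partial^i\tilde y|<c'\quad\text{on }\mathcal O,\quad 0\le i\le k,
\]
where $c'$ does not depend on $L$.

The set $\mathcal O'=\{\omega'\mid\omega'\cdot[-L,L]\subset\mathcal O\}$ is open and contains $\omega_j\cdot[-L,L]$. Take a continuous $\rho:\Omega\to[0,1]$ equal to one on this segment and to zero outside $\mathcal O'$. Let $\theta=\rho_L$ be its average \eqref{Eq:Mollify} at scale $L$. Then $\theta(\omega_j)=1$, all $\partial^i\theta$ vanish outside $\mathcal O$, and $\|\partial^i\theta\|_0=O(1/L)$ for $i\ge1$. Since
\[
T(\theta\tilde y)=\theta\,T\tilde y+((\partial\theta)\tilde y,\,0),
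\]
we get $\|T(\theta\tilde y)\|_k=O(1/L)$, while $\|\theta\tilde y\|_0\ge1/2$. This is impossible for large $L$.

(c) $\Rightarrow$ (a): Fix $b$. We seek $v=E^*q$, where
\begin{equation}\label{Eq:Ham}
\dot x=Zx+EE^*q+b,\qquad\dot q=x-Z^*q.
\end{equation}

\emph{Uniqueness.} Consider a bounded solution with $b=0$ on a closed interval $J$ of positive length, with $q=0$ at each finite endpoint. It satisfies
\[
\tfrac{\dd}{\dd t}(q^*x)=|x|^2+|E^*q|^2.
\]
Hence $x\in L^2(J)$, and $q^*x\to0$ along a sequence tending to each infinite endpoint. It follows that $x=0$ and $E^*q=0$, so $y=q^*$ solves the equations in (c). If $J$ has a finite endpoint, then $q=0$. If $J=\RR$ and the solution is $\tau$-periodic along $\omega$ with $(\omega,\tau)\in\hat\Omega$, then $q=0$ by (c).

\emph{Existence.} Let $(\omega,\tau)\in\hat\Omega$. If $\tau<\infty$, ask for a $\tau$-periodic solution of \eqref{Eq:Ham} on $J=\RR$. If $\tau=\infty$, ask for a solution on $J=[-L,L]$ with $q(\pm L)=0$, where $L\ge1$. Each problem is a square linear system for the initial value. It has a trivial kernel by the previous step, so it is solvable.

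These solutions are bounded on their intervals, uniformly in $(\omega,\tau)$ and $L$. Otherwise, take a sequence whose suprema tend to infinity. Divide each solution by its supremum, and translate time so that the supremum is attained at zero. Along a subsequence, the points of $\hat\Omega$, the initial values, and the intervals converge. The limit is a nonzero solution with $b=0$ of one of the two kinds excluded above.

Letting $L\to\infty$ when $\tau=\infty$, we conclude that each $(\omega,\tau)\in\hat\Omega$ carries exactly one bounded $\tau$-periodic solution of \eqref{Eq:Ham} on $\RR$, and that these solutions have a common bound.

\emph{Regularity.} Define $(x,q)(\omega)$ as the initial value of the solution attached to $(\omega,\per(\omega))$. By uniqueness, that solution is $t\mapsto(x,q)(\omega\cdot t)$. It is therefore also the solution attached to every $(\omega,\tau)\in\hat\Omega$ with the same $\omega$.

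Let $\omega_j\to\omega$. Every subsequence has a further subsequence along which $\per(\omega_j)$ tends to some $\tau$ and $(x,q)(\omega_j)$ converges. The limit generates a bounded $\tau$-periodic solution along $\omega$, so it equals $(x,q)(\omega)$. Thus $(x,q)$ is continuous on $\Omega$. By \eqref{Eq:Ham} and induction, its entries lie in $\X$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{Thm:Hautus}]
Regard $\Pi$ as a column vector and $Y$ as a row vector, paired by $\tr(Y\Pi)$. The transposes of $\Pi\mapsto Z\Pi-\Pi F$ and $\Psi\mapsto E\Psi$ are $Y\mapsto YZ-FY$ and $Y\mapsto YE$. By Lemma~\ref{Lem:Vector}, both (3) and (4) are equivalent to the absence of nonzero bounded $\tau$-periodic solutions of \eqref{Eq:Hom}. This property follows from (2) and implies (1).

It remains to prove (1) $\Rightarrow$ (2). Let $Y$ be a tempered $\tau$-periodic solution along $\omega$, where $(\omega,\tau)\in\hat\Omega$.

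\emph{Case $\tau<\infty$.} Suppose that $Y\ne0$. Let $\Theta$ be translation by $\tau$ if $\tau>0$, and differentiation if $\tau=0$. The nonzero map $\varphi\mapsto\varphi Y$ sends adjoint solutions to solutions of $\dot y=-yZ$, $yE=0$, and it commutes with $\Theta$. Its range thus contains an eigenvector $y$ of $\Theta$, whose eigenvalue is also an eigenvalue of $\Theta$ on the adjoint solutions. Hence $e^{\lambda t}y$ is $\tau$-periodic for some Floquet exponent $\lambda$ of $F$ (an eigenvalue, if $\tau=0$). Choose $\eta\ne0$ with $e^{-\lambda t}\eta$ $\tau$-periodic. Then $\eta y$ contradicts (1).

\emph{Case $\tau=\infty$.} The set $\Omega_\infty=\{\omega'\mid(\omega',\infty)\in\hat\Omega\}$ is compact and invariant. There is $L_0>0$ such that every rank-one solution $R$ of \eqref{Eq:Hom} along a point of $\Omega_\infty$ satisfies
\[
\max\nolimits_{|t|\le L_0}|R(t)|\ge2|R(0)|.
\]
Otherwise, a limit of normalized counterexamples would be a bounded rank-one solution, contrary to (1).

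Iterating gives times $t_0=0,t_1,t_2,\dots$ with $|t_{i+1}-t_i|\le L_0$ and $|R(t_i)|\ge2^i|R(0)|$. For each $L>0$, this sequence leaves $(-L,L)$. It first does so at an index $i\ge L/L_0$, and within distance $L_0$ of an endpoint. With $c=\exp\big(L_0(\|F\|_0+\|Z\|_0)\big)$, we obtain
\begin{equation}\label{Eq:ThreePoint}
|R(0)|\le c\,2^{-L/L_0}\max\{|R(-L)|,|R(L)|\}.
\end{equation}

The right side involves only two times, which allows us to pass to arbitrary rank. By the singular value decomposition of the transition matrix of $F$ from $-L$ to $L$, there is a basis $\eta_1,\dots,\eta_\nu$ of generator solutions which is orthogonal at both $t=-L$ and $t=L$. Let $\varphi_1,\dots,\varphi_\nu$ be the dual basis of adjoint solutions. Then
\[
Y=\sum\nolimits_{i=1}^\nu\eta_i\varphi_iY,
\]
and each term is a solution of \eqref{Eq:Hom} of rank at most one. At $t=\pm L$ the matrices $\eta_i\varphi_i$ are orthogonal projections, so each term has norm at most $|Y(\pm L)|$ there. Applying \eqref{Eq:ThreePoint} to each term gives
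\[
|Y(0)|\le\nu c\,2^{-L/L_0}\max\{|Y(-L)|,|Y(L)|\}.
\]
Since $Y$ is tempered, letting $L\to\infty$ shows that $Y=0$.
\end{IEEEproof}

\begin{remark}[\bf Literature Notes on the Solvability Proof]
The doubling argument leading to \eqref{Eq:ThreePoint} is standard in the dichotomy theory of Sacker and Sell \cite{SS}. The localization in (b) $\Rightarrow$ (c) adapts Ma\~n\'e's construction of approximate eigenfunctions; see \cite{CL}, which also treats the relation between invertibility and dichotomy for equations without inputs. System \eqref{Eq:Ham} is the Hamiltonian system of a linear-quadratic problem, a classical tool for control systems over compact flows \cite{JN}. We have not found the rank-one reduction (1) $\Rightarrow$ (2) in the literature. \remend
\end{remark}

\section{An Eigenvector Test over a Flow}\label{App:PBH}

We use Oseledets' theorem \cite{Oseledets} in the following form. For an ergodic invariant probability measure on $\Omega$ and almost every $\omega$, there is a basis of generator solutions $\eta_i$ along $\omega$ such that $t^{-1}\log|\eta_i(t)|\to\chi_i$ as $t\to\pm\infty$. The numbers $\chi_i$ are the Lyapunov exponents of the measure.

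\begin{theorem}[\bf Eigenvector Test]\label{Thm:PBH}
A pair $(F,G)$ over $\X$ is controllable (resp. stabilizable) if and only if $\varphi G\not\equiv0$ for every mode $(\omega,\lambda)$ (resp. every mode with $\re\lambda\ge0$) and every nonzero $\varphi\in\mathcal V(\omega,\lambda)$. Stabilizability is also equivalent to the existence of $\varrho>0$ and a Hermitian $W\succ0$ over $\X$ such that
\begin{equation}\label{Eq:LMI}
\partial W-FW-WF^*+\varrho\,GG^*\succ0\quad\text{on }\Omega.
\end{equation}
\end{theorem}

The proof uses two known ideas: uniform growth estimates obtained from invariant measures \cite{SturmanStark}, and a finite-window form of stabilizability as in \cite{AM}.

\begin{IEEEproof}
The test is clearly necessary for controllability. Suppose that $F+GK$ is uniformly exponentially stable. A nonzero adjoint solution with $\varphi G\equiv0$ is also an adjoint solution for $F+GK$, so it grows exponentially as $t\to+\infty$. It cannot have exponent $-\lambda$ with $\re\lambda\ge0$. Thus the test is also necessary for stabilizability.

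If \eqref{Eq:LMI} holds, then $\eta^*W^{-1}\eta$ is a strict Lyapunov function for $F+GK$ with $K=-\frac\varrho2G^*W^{-1}$. It remains to derive controllability, resp. \eqref{Eq:LMI}, from the test.

Normalized adjoint solutions define a flow on the compact space of pairs $(\omega,\phi)$, where $\phi$ is a unit row vector. Along this flow, $\frac{\dd}{\dd t}\log|\varphi|=-\ell$, with $\ell(\omega,\phi)=\re(\phi F(\omega)\phi^*)$. Let $\mathcal K$ be the largest invariant subset of $\{\phi G(\omega)=0\}$. It is compact.

\emph{Claim.} If $\mu$ is an ergodic invariant probability measure on $\mathcal K$, then the test fails at a mode with $\re\lambda=\chi\define\int\ell\,\dd\mu$.

By Birkhoff's theorem, $\mu$-almost every point gives an adjoint solution $\varphi$ with $\varphi G\equiv0$ and $t^{-1}\log|\varphi(t)|\to-\chi$ as $t\to\pm\infty$. The projection of $\mu$ to $\Omega$ is ergodic, so the invariant Borel set of aperiodic points has measure one or zero.

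In the first case, choose such a point with $\omega$ aperiodic and with Oseledets' conclusion valid. The products $\varphi\eta_i$ are constant, and one of them is nonzero. For that $i$, the function $|\varphi|\,|\eta_i|$ is bounded away from zero in both time directions, which forces $\chi_i=\chi$. Hence $(\omega,\chi)$ is a mode at which the test fails.

In the second case, we may take $\per(\omega)<\infty$. Consider the adjoint solutions along $\omega$ for which $\varphi G\equiv0$ and $e^{\chi t}\varphi$ is tempered. They form a nonzero space which is invariant under translation by the period, or under differentiation at an equilibrium. An eigenvector in this space has exponent $-\lambda$, where $\lambda$ is a Floquet exponent or an eigenvalue of $F$. Temperedness gives $\re\lambda=\chi$, and the claim is proved.

Suppose that the test holds at all modes. A nonempty compact invariant set carries an ergodic measure, so the claim gives $\mathcal K=\emptyset$. The compact sets defined by $\varphi G=0$ on $[-L,L]$ decrease to $\mathcal K$ as $L\to\infty$. One of them is therefore empty, and $(F,G)$ is controllable.

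Suppose now that the test holds at the modes with $\re\lambda\ge0$. By the claim and ergodic decomposition, $\int\ell\,\dd\mu<0$ for every invariant probability measure $\mu$ on $\mathcal K$. Consequently there is $L>0$ such that $|\varphi(L)|>|\varphi(0)|$ whenever $\varphi\ne0$ and $\varphi G=0$ on $[0,L]$. Otherwise, the time averages along counterexamples with $L\to\infty$ would have a weak limit point $\mu$. This measure would be invariant and supported in $\{\phi G=0\}$, hence in $\mathcal K$, and would satisfy $\int\ell\,\dd\mu\ge0$.

By compactness, there is $c>0$ such that
\begin{equation}\label{Eq:Window}
|\varphi(L)|^2-|\varphi(0)|^2+c\int_0^L|\varphi G|^2\,\dd t>0
\end{equation}
for every nonzero adjoint solution along every $\omega$. Define $W\succ0$ by
\[
\varphi(0)W(\omega)\varphi(0)^*=\int_0^L\big(|\varphi|^2+c(L-t)|\varphi G|^2\big)\,\dd t.
\]
This matrix is continuous on $\Omega$. The derivative of $\varphi W\varphi^*$ at $t=0$ equals the left side of \eqref{Eq:Window} minus $cL|\varphi(0)G(\omega)|^2$. Further differentiation along the flow shows that $W$ has entries in $\X$. We have thus obtained \eqref{Eq:LMI} with $\varrho=cL$.
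\end{IEEEproof}

\end{document}
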